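# A 13/12 Inapproximability Bound for Network Design with Proper Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound for the problem of finding a minimum-cost subgraph that meets the cut requirements of a proper function. Unless NP = ZPP, no polynomial-time algorithm comes within a factor of $13/12$ of optimal. This holds even if all edges have unit cost and the function is an explicitly given parity function with range $\{0,1\}$, so it also holds for uncrossable functions. The best previous bound we know of is $96/95$, which comes from the Steiner tree problem and assumes only P ≠ NP. Our reduction forces the errors in a solution to be joined by a tree, and then shows that there are too few cheap trees to correct them.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with non-negative edge costs $c_e$, and let $\delta(S)$ be the set of edges leaving $S\subseteq V$. Williamson, Goemans, Mihail and Vazirani [13] studied the integer program

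$$
(IP)\qquad \text{Min} \sum_{e\in E}c_ex_e \quad\text{subject to}\quad \sum_{e\in\delta(S)}x_e\ge f(S)\ \ (\emptyset\ne S\subset V),\qquad x\in\{0,1\}^E .
$$

The requirement $f:2^V\to\mathbb N$ is *proper*, which means that $f(S)=f(V-S)$ for all $S$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A$ and $B$. They obtained a $2k$-approximation, where $k=\max_Sf(S)$. Its building block is a 2-approximation for *uncrossable* functions, a class of $\{0,1\}$ functions that contains the proper ones. We ask how far such guarantees can be lowered if one keeps the generality in which they were proved.

Our hard instances use a simple kind of proper function. Give each vertex a vector $\ell(v)\in\mathbb F_2^d$, write $\ell(S)=\sum_{v\in S}\ell(v)$, and suppose that $\ell(V)=0$. The associated *parity function* has $f(S)=1$ if $\ell(S)\neq0$, and $f(S)=0$ otherwise. It is clearly proper. An edge set $F$ is feasible exactly when every component $K$ of $(V,F)$ has $\ell(K)=0$. Equivalently, if $T_i$ is the set of vertices whose $i$th coordinate is 1, then $F$ must contain a $T_i$-join for every $i$. The case $d=1$ is the $T$-join problem, and the case in which every $|T_i|=2$ is the Steiner forest problem.

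Our main result (Theorem 6.1) is that, unless NP = ZPP, (IP) has no polynomial-time $13/12$-approximation algorithm, even for unit costs and parity functions whose vectors are listed in the input. The minimal violated sets of a parity function are the components with nonzero sum, and these are easy to find. The bound therefore also applies to the uncrossable problem of [13], with the access to active sets assumed there.

The proof exploits the fact that a vertex can belong to many different zero-sum sets. We use this to build wires that transmit a bit without connecting their two ends. A satisfying assignment of a constraint system then gives a forest consisting mostly of small stars. A violated constraint cannot be repaired by a local purchase alone, because the repair must be connected to a root. This greatly reduces the number of cheap solutions, and a first-moment calculation shows that, for suitably unsatisfiable systems, with high probability none is feasible.

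We now review related work. The guarantee $2k$ was lowered to $O(\log k)$ by Goemans et al. [7], and to 2 by Jain [11]. For proper functions with range $\{0,1\}$, the factor 2 is due to Goemans and Williamson [8]. Smaller factors are known for Steiner forests [1, 9] and Steiner trees [4, 14]. On the negative side, Chlebík and Chlebíková [6] used Håstad's theorem [10] to show that Steiner tree is NP-hard to approximate within any factor below $96/95$. We know of no larger published bound for (IP). Our bound has nearly eight times the excess over 1. It does, however, use a randomized reduction, and it does not apply to the special case of pairwise requirements $r_{ij}$.

Several of our tools are borrowed. Connecting the occurrences of a variable at random is familiar from the amplifiers of Berman and Karpinski [2] and the degree reduction of Trevisan [12]. First-moment bounds for randomly paired graphs are classical; see Bollobás [3]. The constraint systems we start from, and the direct sum by which we combine them, are due to Chan [5].

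Section 2 outlines the method and states the main lemma. Section 3 constructs the network, and Section 4 puts its solutions into a normal form. The main lemma is proved in Section 5 and the hardness bound in Section 6. Section 7 lists some open problems.

## 2 The Method of Connected Repairs

Let $P=\mathbb F_2^3-\{0\}$. Let $C\subset\mathbb F_2^P$ be the simplex code, which consists of the restrictions to $P$ of the eight linear functions on $\mathbb F_2^3$. We identify binary vectors with their supports. Thus $C$ consists of the empty set and seven sets of size four, called *blocks*. Two distinct blocks meet in two points, so together they cover all but one point of $P$.

A *system* $\Phi$ has disjoint sets of variables $X_p$, $p\in P$, and a list of $m$ constraints. Constraint $j$ specifies a variable $v_{jp}\in X_p$ and a sign $b_{jp}\in\mathbb F_2$ for each $p$. An assignment $a$ satisfies it if $(a(v_{jp})+b_{jp})_{p\in P}\in C$. The *bias* of $\Phi$ at $\chi\in\mathbb F_2^P$ is

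$$
\max_{g_p:X_p\to[-1,1]}\ \Bigl|\frac1m\sum_{j=1}^m(-1)^{\chi\cdot b_j}\prod_{p\in P}g_p(v_{jp})\Bigr| .
$$

The product includes all seven coordinates, whatever the support of $\chi$. We call $\Phi$ *$\varepsilon$-unbiased* if its bias is at most $\varepsilon$ at every $\chi\ne0$. Section 6 shows that nearly satisfiable systems are hard to distinguish from unbiased ones. The following lemma transfers this gap to (IP), whose optimal value we denote by OPT.

**Lemma 2.1 [Main Lemma]** There are a constant $\varepsilon>0$ and a randomized polynomial-time algorithm that maps a system $\Phi$ to a positive integer $N$ and a unit-cost instance of (IP) with a parity function, such that:

(a) if some assignment satisfies a $1-\varepsilon$ fraction of $\Phi$, then always $\mathrm{OPT}\le14.001\,N$;

(b) if $\Phi$ is $\varepsilon$-unbiased, then $\mathrm{OPT}\ge15.169\,N$ with probability at least $2/3$.

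The numbers arise as follows. The network contains $N$ copies of constraints, each with an unavoidable cost of about 14. In an unbiased system, each copy behaves in our calculation as if it were satisfied with probability $|C|/2^7=1/16$. Further edges can be bought to repair violations. Since the repairs must form a tree, each further edge multiplies the number of possibilities by at most about $32/3$. Roughly $N\ln16/\ln(32/3)>1.17N$ further edges are therefore needed.

## 3 Construction of the Network

Put $\eta=0.0005$. Fix integers $L$ and $\lambda>2$, and then $\varepsilon>0$, so that

$$
\frac7L\le\eta,\qquad (20L)^{7/L}\le1+\eta,\qquad \frac{7(2L+2)}{\lambda-2}\le\eta,\qquad 7(L+2)\varepsilon\le\eta,\qquad 2^{25}\varepsilon\le\eta. \tag{1}
$$

Discard unused variables, so that at most $7m$ remain. By repeating the list of constraints, we may assume that $m$ exceeds any given constant. Let $N=Lm^3$. The graph $G$ has a root $r$ and the following parts.

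**Cells.** For each constraint $j$ create $Lm^2$ *cells*, for a total of $N$. A cell has seven *ports*, indexed by $P$. Its port $u$ with index $p$ belongs to the variable $v_{jp}$ and has sign $b(u)=b_{jp}$. The cell also has one *hub* for each block, adjacent to the four ports of that block.

**Chains.** Let $D_v$ be the number of ports belonging to the variable $v$. It is a multiple of $L$, and $Lm^2\le D_v\le N$. Create $D_v/L$ *chains* for $v$. A chain is a path

$$t_0,\ s_1,\ t_1,\ \dots,\ s_L,\ t_L$$

whose two ends are joined to $r$. Counting these two edges, it has $2L+2$ edges. The $s_i$ are *switches* and the $t_i$ are *links*.

**Wiring.** For each variable independently, choose a uniformly random bijection between its switches and its ports, and join each matched pair by an edge.

Ports and links are called *tokens*. Every edge has exactly one token as an endpoint, and the number of tokens is

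$$W=(14+7/L)N .$$

To define the requirements, let $U$ be the set of all tokens and switches. The following subsets of $U$ are called *pieces*.

- For each hub, its four ports form a piece.
- For each switch $s_i$, with port $u$, and each value $c\in\{0,1\}$, there is a piece $A(s_i,c)$. It contains $s_i$. It contains $t_{i-1}$ if $c=0$ and $t_i$ if $c=1$. It contains $u$ if and only if $c=b(u)$.

The *star* of a piece joins its tokens to its hub or switch.

Let $\Lambda\subseteq\mathbb F_2^U$ be the span of the pieces. By Gaussian elimination, compute a linear map on $\mathbb F_2^U$ with kernel $\Lambda$. For $w\in U$, let $\ell(w)$ be the image of $\{w\}$. Give every hub the vector 0, and set $\ell(r)=\ell(U)$. Then $\ell(V)=0$, and we take $f$ to be the associated parity function. For every set $K$ not containing $r$,

$$\ell(K)=0\iff K\cap U\in\Lambda. \tag{2}$$

**Lemma 3.1** If an assignment $a$ satisfies a $1-\varepsilon$ fraction of $\Phi$, then $\mathrm{OPT}\le14.001N$ for every wiring.

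*Proof:* For each switch $s$ of each variable $v$, buy the star of $A(s,a(v))$. One end link of each chain is left over; join it to $r$. A port $u$ of $v$ is left over exactly when $a(v)+b(u)=1$.

In a cell whose constraint is satisfied, the leftover ports form a block or the empty set. Buy the star of the block, if there is one. In every other cell, join each leftover port to its switch. We have now bought one edge per token. Finally, buy the remaining $L+1$ edges of every chain adjacent to an unsatisfied cell.

Each component not containing $r$ is the star of a piece or an isolated hub, so its sum is zero. Since $\ell(V)=0$, the component of $r$ also has sum zero. The cost is at most $W+7(L+1)\varepsilon N\le(14+2\eta)N$. ■

## 4 Finding a Normal Solution

A *normal solution* consists of a tree $R$ in $G$ that contains $r$, together with a partition of $U-V(R)$ into pieces. Its *excess* is the number of switches and hubs in $R$. Let $e^*$ be the minimum excess of a normal solution. In this section we show that, with high probability, OPT is at least about $W+e^*$.

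Let $H$ be the bipartite graph whose nodes are the cells and the chains, with one edge for each switch–port edge of $G$. Call a chain *bad* if it lies on a cycle of $H$ of length at most $\lambda$.

**Lemma 4.1** With probability $1-o(1)$ as $m\to\infty$, there are at most $m^2$ bad chains.

*Proof:* A cycle of length $2k$ gives distinct ports $u_1,u_1',\dots,u_k,u_k'$, where $u_i$ and $u_i'$ share a cell, and $u_i'$ and $u_{i+1}$ are wired to the same chain. Indices are cyclic.

Let $v_i$ be the variable of $u_i'$. Exposing the wiring one port at a time shows that a given sequence has this property with probability at most $\prod_i L/(D_{v_i}-2k)\le\prod_i 2L/D_{v_i}$. There are $7N$ choices for $u_1$, six for each $u_i'$, and at most $D_{v_i}$ for $u_{i+1}$ when $i<k$. Since $D_{v_k}\ge Lm^2$, the expected number of such cycles is at most $7m(12L)^k$.

As $L$ and $\lambda$ are constants, the expected number of bad chains is $O(m)$. Markov's inequality gives the lemma. ■

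**Lemma 4.2** Let $K\subseteq V-\{r\}$ induce a connected subgraph, with $\ell(K)=0$. If $K$ contains at most $\lambda-2$ ports and meets no bad chain, then $K\cap U$ is a disjoint union of pieces.

*Proof:* First, $K$ meets each chain in an interval, possibly empty. Otherwise some path in $K$ leaves the chain and returns to it. Its switch–port edges form a closed trail of $H$ through the chain, with at most $\lambda-2$ edges, and so the chain is bad.

By (2), we can write $K\cap U$ as a sum of distinct pieces over $\mathbb F_2$. Since $C$ is linear, we may use at most one hub piece in each cell. A switch in $K$ contributes exactly one of its two pieces. A switch outside $K$ contributes neither or both, and in the latter case we call it *doubled*. The two pieces of a switch together contain each of its two links exactly once.

No switch is doubled. Suppose that $s_i$ is. By the interval property, $K$ misses one whole side of the chain, say $t_0,s_1,\dots,t_{i-1},s_i$. Let $s_h$ be the first doubled switch on the chain, so that $h\le i$. Then $t_{h-1}$ occurs exactly once in the sum and must belong to $K$, a contradiction. The other side is symmetric.

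It remains to show that no token lies in two pieces of the sum. Such a token lies in exactly two, and hence is outside $K$. If it is a link, both adjacent switches are in $K$, contrary to the interval property.

Suppose it is a port $u$. Then $u$ lies in a hub piece $Q$, and its switch $s$ is in $K$. Take another port $u'\in Q$. Either $u'\in K$, or $u'$ is cancelled by a piece of its own switch, which is then in $K$. In both cases $K\cup\{u'\}$ contains a path from $s$ to $u'$, and this path avoids $u$. Its switch–port edges, together with $su$, form a closed trail of $H$ with at most $\lambda$ edges. The chain of $s$ is then bad, a contradiction. ■

**Lemma 4.3** If there are at most $m^2$ bad chains and $m$ is large enough, then $\mathrm{OPT}\ge W+e^*-2\eta N$.

*Proof:* Start with an optimal edge set and add all edges of the bad chains. At most $7N/(\lambda-2)$ components contain more than $\lambda-2$ ports. Join each of them to $r$ by a path from one of its ports, using at most $2L+2$ edges. The resulting set $F$ is feasible, and by (1),

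$$|F|\le\mathrm{OPT}+(2L+2)\Bigl(m^2+\frac{7N}{\lambda-2}\Bigr)\le\mathrm{OPT}+2\eta N.$$

Lemma 4.2 applies to every component of $F$ that does not contain $r$. Taking $R$ to be a spanning tree of the component of $r$ therefore gives a normal solution. The number of edges of $R$ equals its number of tokens plus the excess. No token outside $R$ is isolated in $F$, because every piece has at least two vertices. Each edge meets only one token, so $|F|\ge W+e^*$. ■

From now on $R$ is rooted at $r$. The hub of a piece in the partition cannot be in $R$, since all its neighbors are outside $R$.

**Lemma 4.4** Some normal solution of excess $e^*$ has the following property. In every cell that has hubs in $R$, these hubs are all children of one port, and the parent of that port is its switch.

*Proof:* Take a normal solution of excess $e^*$ and a cell with $k\ge1$ hubs in $R$. Let $u$ be the parent of one of these hubs of least depth. The path from $u$ to $r$ contains no hub of the cell, so the parent of $u$ is its switch.

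The union of the $k$ blocks can be covered by at most $k$ blocks that contain $u$. This is clear for $k=1$. For any point $p\ne u$, exactly two blocks contain $u$ and avoid $p$, and they cover $P-\{p\}$. This settles $k=2$. For $k\ge3$, add to these two a block containing both $u$ and $p$.

Replace the $k$ hubs by the hubs of the covering blocks, as children of $u$. Each port whose parent was an old hub takes an adjacent new hub as its parent. The path from $u$ to $r$ is unchanged, so the result is a tree. The excess does not increase, and no parent changes outside this cell. Now repeat for each cell. ■

## 5 Proof of Lemma 2.1

Part (a) is Lemma 3.1. For part (b), we encode normal solutions by locally constrained labelings and bound their expected total weight. Set

$$z=\frac3{32},\qquad\gamma=\frac{20}9 .$$

A *labeling* gives each link a label in $\{0,1,\rightarrow,\leftarrow\}$ and each port a label in $\Sigma=\{0,1,\mathrm{in},\mathrm{out}\}$. Chains are drawn from left to right. The labels 0 and 1 are *values*, and the others are *arrows*. The label "in" points from the switch into the cell, and "out" points from the cell to the switch.

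The *weight of a switch* depends on the labels of its three tokens.

- It is 1 if all three are the same value.
- It is $z$ if exactly one is an arrow pointing at the switch, unless the other two are equal values.
- It is 0 in all other cases.

The *weight of a cell* depends on the labels and signs of its ports. Let $O$ be the set of its ports labeled out. Let $Y$ be the set of its ports $u$ labeled with the value $b(u)+1$.

- If no port is labeled in, the weight is 1 provided that $O=\emptyset$ and $Y\in C$.
- Suppose exactly one port $u$ is labeled in. Call $(O,Y)$ *redundant* if $O=\emptyset$ and either $Y$ or $Y\cup\{u\}$ is in $C$. If $(O,Y)$ is not redundant, the weight is $z^k$. Here $k\ge1$ is least such that, for some $Q\in C$ with $Q\subseteq Y$, the set $(O\cup Y)-Q$ is covered by $k$ blocks containing $u$.
- The weight is 0 in all other cases.

The weight of a labeling is the product of its switch and cell weights. Let $Z$ be the sum of the weights of all labelings.

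**Lemma 5.1** For every wiring, $Z\ge z^{e^*}$.

*Proof:* Take the solution of Lemma 4.4, and consider the forest formed by $R$ and the stars of the pieces. Label the tokens as follows.

- A link joined to both its neighbors gets the arrow from its parent to its child. A link joined only to its right neighbor gets 0, and one joined only to its left neighbor gets 1.
- A port joined both to its switch and to a hub is labeled in if the switch is its parent, and out otherwise. A port $u$ joined only to its switch gets $b(u)$, and one joined only to hubs gets $b(u)+1$.

A switch $s$ outside $R$ lies in a piece $A(s,c)$. All three of its tokens then have label $c$, so its weight is 1.

At a switch $s$ in $R$, exactly one arrow points at $s$, namely the label of its parent. Suppose the other two labels both equal $c$. Of those two tokens, the ones joined to $s$ are leaves of $R$, and they are exactly the ones in $A(s,c)$. The parent of $s$ has no other child; when it is a port, this follows from Lemma 4.4. We could therefore remove $A(s,c)$ from $R$ and add it to the partition, which would lower the excess. Hence the weight of $s$ is $z$.

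Since any two blocks intersect, each cell contains at most one hub piece of the partition. A cell with no hub in $R$ therefore has weight 1.

Now consider a cell with $k\ge1$ hubs in $R$. Exactly one port $u$ is labeled in. The ports of $O\cup Y$ outside the hub piece, if there is one, are children of the $k$ hubs, whose blocks all contain $u$. Suppose that $(O,Y)$ is redundant. Then all these children are leaves. We could remove the $k$ hubs and their children from $R$, along with $u$ if $Y\cup\{u\}\in C$, and cover $Y$ or $Y\cup\{u\}$ by at most one piece. This would lower the excess. So the pair is not redundant, and the cell has weight at least $z^k$.

Multiplying over switches and cells gives the lemma. ■

The next two lemmas bound the contributions of one chain and of one cell.

**Lemma 5.2** Let $\alpha(0)=\alpha(1)=a$, $\alpha(\mathrm{in})=\gamma$ and $\alpha(\mathrm{out})=t$, where $a,t\ge0$ and $a+t/3=1$. For each labeling of the links of a chain and of its $L$ ports, multiply the switch weights and the $\alpha$-values of the port labels. The sum of these products is at most $20L$.

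*Proof:* For link labels $x$ and $y$, let $M(x,y)$ be the sum over $\sigma\in\Sigma$ of $\alpha(\sigma)$ times the weight of a switch with left label $x$, right label $y$ and port label $\sigma$. We must bound $\mathbf 1^{\mathsf T}M^L\mathbf 1$. Define

$$\varphi(0)=\varphi(1)=\varphi(\rightarrow)=1,\qquad \varphi(\leftarrow)=\psi=\frac{14t}{29}+\frac1L .$$

Note that $a\le1$, that $z(1+\gamma)=29/96$, and that $z(2+\gamma)=19/48$. For $c\in\{0,1\}$, the definition of the switch weights gives

$$
\begin{aligned}
(M\varphi)(c)&=a+2zt+z(a+\gamma)\psi\ \le\ a+\tfrac{3t}{16}+\tfrac{7t}{48}+\tfrac1L\ =\ 1+\tfrac1L,\\
(M\varphi)(\rightarrow)&=z(4a+3\gamma)\ \le\ 1,\\
(M\varphi)(\leftarrow)&=3zt+z(2a+\gamma)\psi\ \le\ \tfrac{9t}{32}+\tfrac{19}{48}\psi\ \le\ \psi .
\end{aligned}
$$

The last step uses $\frac{29}{48}\psi\ge\frac{7t}{24}\ge\frac{9t}{32}$. Thus $M\varphi\le(1+1/L)\varphi$. Also $\mathbf 1\le L\varphi$, and $\mathbf 1^{\mathsf T}\varphi<6$ because $t\le3$. Hence $\mathbf 1^{\mathsf T}M^L\mathbf 1\le6L(1+1/L)^L<20L$. ■

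Write $w_b(\sigma)$ for the weight of a cell with signs $b\in\mathbb F_2^P$ and port labels $\sigma\in\Sigma^P$. Let $\bar w(\sigma)$ be its average over all $b$.

**Lemma 5.3** For each $p\in P$, let $h_p\in[0,1]$, and let $\beta_p:\Sigma\to[0,1]$ satisfy

$$\beta_p(0)+\beta_p(1)=h_p,\qquad\beta_p(\mathrm{out})=\frac{h_p}3,\qquad\beta_p(\mathrm{in})=\frac{1-h_p}\gamma .$$

Then $\sum_{\sigma}\bar w(\sigma)\prod_p\beta_p(\sigma_p)\le1/16$.

*Proof:* Average over the signs and sum over the values. A port $p$ then contributes $h_p/2$ if it is in $Y$, and $h_p/2$ if it has a value but is not in $Y$. It contributes $\frac23\cdot h_p/2$ if it is in $O$. The sum in question therefore equals

$$
\frac{8}{2^7}\prod_ph_p+\sum_{u\in P}\frac{1-h_u}{\gamma}\cdot\frac{\Gamma_u}{2^6}\prod_{p\ne u}h_p ,\tag{3}
$$

where $\Gamma_u$ is the sum of $(2/3)^{|O|}z^k$ over the non-redundant pairs of disjoint sets $O,Y\subseteq P-\{u\}$.

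To bound $\Gamma_u$, give a pair $(O,Y)$ mass $(2/3)^{|O|}$, and put $y=5/3$. The total mass of all pairs is $(1+y)^6$. The six points other than $u$ form three couples $\{p,p+u\}$. Each of the four blocks containing $u$ takes one point from every couple. Each of the other three blocks is a union of two couples. The pairs for which $k=1$ are of two kinds.

- If $Q=\emptyset$, then $O\cup Y$ lies in one of four triples, any two of which share exactly one point. These pairs have mass $1+6y+12y^2+4y^3$.
- Otherwise $Q$ is one of three blocks, and $(O\cup Y)-Q$ has at most one point, which lies in the remaining couple. These pairs have mass $3(1+2y)$.

The two kinds together have mass $4(1+y)^3$. They include the eight redundant pairs, each of mass 1. All other pairs have $k\ge2$. Since $1+y=8/3$,

$$
\Gamma_u\le z\Bigl(4\bigl(\tfrac83\bigr)^3-8\Bigr)+z^2\Bigl(\bigl(\tfrac83\bigr)^6-4\bigl(\tfrac83\bigr)^3\Bigr)=\frac{229}{36}+\frac{202}{81}=\frac{2869}{324}<\frac{2880}{324}=4\gamma .
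$$

So (3) is at most

$$\frac1{16}\Bigl(\prod_ph_p+\sum_u(1-h_u)\prod_{p\ne u}h_p\Bigr)\le\frac1{16}\prod_p\bigl(h_p+(1-h_p)\bigr)=\frac1{16}.\qquad■$$

**Lemma 5.4** If $\Phi$ is $\varepsilon$-unbiased, then over the random wiring,

$$\mathbb E[Z]\le(N+3)^{21m}\Bigl(\frac{(1+\eta)^2}{16}\Bigr)^N .$$

*Proof:* Choose labels on the two sides separately. On the chain side, label the links and give each switch a label from $\Sigma$. On the cell side, label the ports. Switch weights do not involve signs, so the weight of such a choice does not depend on the wiring. The choice contributes to $Z$ when the wiring matches equal labels.

This requires that, for each variable $v$, each $\sigma\in\Sigma$ occur the same number $n_{v\sigma}$ of times on both sides. In that case the bijection of $v$ matches equal labels with probability

$$
\frac{\prod_\sigma n_{v\sigma}!}{D_v!}=\binom{D_v+3}{3}\ \mathbb E_{\mu_v}\prod_{\sigma\in\Sigma}\mu_v(\sigma)^{n_{v\sigma}}. \tag{4}
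$$

Here $\mu_v$ is a uniformly random probability vector on $\Sigma$, and (4) is Dirichlet's integral. The product of the binomial coefficients over all variables is at most $(N+3)^{21m}$.

Fix the vectors $\mu_v$, which are almost surely positive. Let $\nu_v=\mu_v(0)+\mu_v(1)$ and $h_v=1-\mu_v(\mathrm{in})$. Factor $\mu_v(\sigma)=\alpha_v(\sigma)\beta_v(\sigma)$ as follows.

| $\sigma$ | $c\in\{0,1\}$ | in | out |
|---|---|---|---|
| $\alpha_v(\sigma)$ | $\nu_v/h_v$ | $\gamma$ | $3\mu_v(\mathrm{out})/h_v$ |
| $\beta_v(\sigma)$ | $h_v\mu_v(c)/\nu_v$ | $(1-h_v)/\gamma$ | $h_v/3$ |

These functions satisfy the hypotheses of Lemmas 5.2 and 5.3. Assign the $\alpha$ factors to the chain side and the $\beta$ factors to the cell side. Then drop the condition that the label counts agree, which only adds non-negative terms. The sum now factors over chains and cells.

By Lemma 5.2 and (1), the $7N/L$ chains contribute at most $(20L)^{7N/L}\le(1+\eta)^N$. A cell of constraint $j$ contributes

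$$B_j=\sum_{\sigma\in\Sigma^P}w_{b_j}(\sigma)\prod_p\beta_{v_{jp}}(\sigma_p).$$

For each of the $4^7$ choices of $\sigma$, expand $b\mapsto w_b(\sigma)$ in the $2^7$ characters $(-1)^{\chi\cdot b}$. The constant term is $\bar w(\sigma)$, and every coefficient has absolute value at most 1. Bound the nonconstant terms by the definition of bias, with $g_p(v)=\beta_v(\sigma_p)$, and the constant terms by Lemma 5.3. This gives

$$\frac1m\sum_jB_j\le\frac1{16}+2^{21}\varepsilon\le\frac{1+\eta}{16}.$$

All constraints have equally many cells. By the inequality of arithmetic and geometric means, the cells together contribute at most $((1+\eta)/16)^N$. These bounds do not depend on the $\mu_v$, so the lemma follows. ■

We can now finish the proof of part (b). Since $1.17\ln(32/3)<2.7696$ and $\ln16>2.7725$, we have $z^{-1.17}/16<0.998$. Lemmas 5.1 and 5.4 and Markov's inequality give

$$\Pr[e^*\le1.17N]\le z^{-1.17N}\,\mathbb E[Z]\le(N+3)^{21m}\,(0.999)^N .$$

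This tends to 0, because $N=Lm^3$. By Lemmas 4.1 and 4.3, with probability $1-o(1)$,

$$\mathrm{OPT}\ge14N+1.17N-2\eta N=15.169N .$$

The bijections can be sampled from fair coins with negligible error. This does not affect part (a), which holds for every wiring. The proof of Lemma 2.1 is complete.

## 6 Overall Hardness Bound

**Theorem 6.1** Unless NP = ZPP, no deterministic polynomial-time algorithm finds a solution of (IP) of cost at most $\frac{13}{12}\mathrm{OPT}$. This holds even when all costs are 1 and $f$ is a parity function whose vectors are part of the input. Unless NP ⊆ BPP, the same is true of bounded-error randomized algorithms.

To derive the theorem from Lemma 2.1, we need a supply of unbiased systems. For $n\in\{2,3\}$, define a *system of dimension $n$* as in Section 2, with $P_n=\mathbb F_2^n-\{0\}$ in place of $P$ and the code $C_n$ of linear functions in place of $C$. Any two coordinates of a random word of $C_n$ are independent and uniform. Chan's theorem on pairwise independent subgroups, whose instances have a separate set of variables for each coordinate, therefore specializes as follows. For $n=2$ it is a form of Håstad's theorem [10].

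**Theorem 6.2 (Chan [5])** Let $n\in\{2,3\}$ and $\theta>0$, and let $q_n=2^{|P_n|}/|C_n|$. There is a polynomial-time reduction from SAT to systems of dimension $n$ with the following properties. If the formula is satisfiable, some assignment satisfies a $1-\theta$ fraction of the constraints. If it is not, no assignment satisfies more than a $1/q_n+\theta$ fraction.

Our definition of bias allows functions $g_p$ outside the support of $\chi$, and Lemma 5.4 needs them. A further step is therefore required.

**Lemma 6.3** For every $\varepsilon>0$ there is a polynomial-time reduction from SAT to systems with the following properties. A satisfiable formula gives a system in which a $1-\varepsilon$ fraction of the constraints can be satisfied. An unsatisfiable formula gives an $\varepsilon$-unbiased system.

*Proof:* Apply Theorem 6.2 with $\theta=\varepsilon/16$ to obtain systems $\Psi_2$ and $\Psi_3$.

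Suppose the formula is unsatisfiable. We first bound the bias of $\Psi_n$ at the all-ones vector. Fix an assignment $a$. Adding a constant on each set $X_p$ gives another assignment. Hence, for a random constraint $j$, the word $(a(v_{jp})+b_{jp})_p$ lies in any given coset of $C_n$ with probability at most $1/q_n+\theta$. Half of the cosets consist of even words and half of odd words. The average that defines the bias thus has absolute value at most $q_n\theta\le\varepsilon$ when the $g_p$ take values $\pm1$. By multilinearity, the same holds when they take values in $[-1,1]$.

We now define five systems of dimension 3.

- The first is $\Psi_3$.
- The second has one variable in each $X_p$ and eight constraints, whose sign vectors are the words of $C$. It is satisfiable, and its bias is 0 at every $\chi\notin C^\perp$.
- There is one more for each of the three coordinate projections $\pi:\mathbb F_2^3\to\mathbb F_2^2$. Its constraints correspond to those of $\Psi_2$. If $\pi(p)\ne0$, coordinate $p$ uses its own copy of the variables of $\Psi_2$ at coordinate $\pi(p)$, with the same signs. If $\pi(p)=0$, it uses a single dummy variable with sign 0.

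A linear function composed with $\pi$ is linear. So if the formula is satisfiable, a $1-\theta$ fraction of each of the five systems can be satisfied.

If the formula is unsatisfiable, we claim that at every $\chi\ne0$ one of the five has bias at most $\varepsilon$. We may assume that $\chi\in C^\perp$, that is, $\sum_{p\in\chi}p=0$. For each $\pi$, the numbers of points of $\chi$ that map to $10$, to $01$ and to $11$ then have the same parity.

Suppose this parity is odd for some $\pi$. In the corresponding system, $\chi\cdot b_j$ is the sum of the three signs of the constraint of $\Psi_2$. Multiplying together the functions $g_p$ with the same $\pi(p)$ shows that the bias at $\chi$ is at most the bias of $\Psi_2$ at the all-ones vector.

Otherwise the parity is even for all three projections. Counting the points that map to $11$ gives $\chi_{110}=\chi_{101}=\chi_{011}=\chi_{111}$. The equation $\sum_{p\in\chi}p=0$ forces the other three entries to have the same value. So $\chi$ is the all-ones vector, and $\Psi_3$ proves the claim.

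Finally, form the direct sum of the five systems, as in [5]. A variable at coordinate $p$ is a 5-tuple of variables at coordinate $p$, one from each system. There is one constraint for each 5-tuple of constraints, and its sign vector is the sum of theirs. If the formula is satisfiable, the sum of the five assignments satisfies a fraction at least $1-5\theta\ge1-\varepsilon$. Fixing the constraints in four of the summands shows that the bias of the direct sum at $\chi$ is at most that of the fifth. Hence an unsatisfiable formula gives an $\varepsilon$-unbiased system. ■

*Proof of Theorem 6.1:* Given a formula, apply Lemma 6.3 with the constant $\varepsilon$ of Lemma 2.1, and then apply Lemma 2.1. Run the supposed approximation algorithm, and accept if it returns a feasible solution of cost less than $15.169N$.

Since $\frac{13}{12}\cdot14.001<15.168$, a deterministic algorithm makes us accept every satisfiable formula. An unsatisfiable formula is rejected with probability at least $2/3$. Thus NP ⊆ coRP, which implies NP = ZPP. With a bounded-error randomized algorithm, the same test gives NP ⊆ BPP. ■

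## 7 Concluding Remarks

Unless NP = ZPP, the best polynomial-time guarantee for (IP) lies between $13/12$ and 2. The same is true for uncrossable functions whose active sets can be found efficiently. We have not shown that the factor 2 is optimal, and we have no reason to think that $13/12$ is the true threshold.

Two other questions remain. One is whether the wiring can be chosen deterministically, which would give the bound under P ≠ NP. The other is whether the bound holds for pairwise requirements $r_{ij}$. With requirements in $\{0,1\}$, the sets with $f(S)=0$ are closed under intersection, so overlapping pieces like ours are unavailable and a different construction would be needed.
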